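# Backward Regression with Backtracking: Optimal Subset Selection Beyond the Smallest Singular Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward Regression is known to solve subset selection when the matrix has full column rank and the optimal residual is below $\frac12\sigma_{\min}\min_i|x_i|$. For normalized atoms, the constant was later raised to a value of at most $1/\sqrt2$. We show that bounded backtracking removes both the rank assumption and the limit on the constant. For any fixed $d$ and $h$, the problem is solvable in polynomial time with $\sigma_{\min}$ replaced by the $(d+1)$-th smallest singular value, the smallest coefficient replaced by the Euclidean norm of the $h+1$ smallest, and $\frac12$ replaced by any number below one. The algorithm examines $O(m^{d+h})$ subsets of the $m$ atoms per noise level. Both this exponent and the constant one are optimal for listing candidate supports. Under standard complexity hypotheses, the exponent of the running time is optimal up to an additive three. Moreover, while $\frac12$ can be replaced by every constant, it cannot be replaced by a function that grows with $m$. We also give a randomized backward algorithm with small explicit constants.

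## 1. Introduction

Many tasks in signal processing and statistics call for explaining an observation $\mathbf y$ with a few columns, or *atoms*, of a real or complex $n\times m$ matrix $\Phi$. Write $\mathbf r_{\mathcal A}$ for the least-squares residual of $\mathbf y$ on the atoms indexed by $\mathcal A$. *Subset selection* is the NP-hard [1] problem

$$\min_{|\mathcal A|=k}\|\mathbf r_{\mathcal A}\|,\qquad 1\le k<m. \tag{1.1}$$

In *sparse recovery*, one assumes $\mathbf y=\Phi\mathbf x+\boldsymbol\epsilon$ and seeks the support $\mathcal S$ of $\mathbf x$. Throughout, $|\mathcal S|=k$, $x_{\min}=\min_{i\in\mathcal S}|x_i|$, and unmarked norms are Euclidean or spectral.

Backward Regression (BR) starts from all atoms and repeatedly deletes the one whose removal costs least. If $\hat{\mathbf x}$ is the current least-squares solution and $\gamma^{\mathcal A}_j=[(\Phi_{\mathcal A}^*\Phi_{\mathcal A})^{-1}]_{jj}$, the cost is [2]

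$$\|\mathbf r_{\mathcal A\setminus j}\|^2-\|\mathbf r_{\mathcal A}\|^2=|\hat x_j|^2/\gamma^{\mathcal A}_j. \tag{1.2}$$

The variant that deletes the smallest $|\hat x_j|$ is called LACE [3].

The known guarantees for these methods are fragile in two ways. One approximate dependency among the atoms makes the admissible noise tiny, and so does one small coefficient. We propose a backward algorithm that overcomes any fixed number of either, and we determine what this costs. Our guarantees concern this extension of BR. As Section 3.2 shows, they are false for unmodified BR and LACE.

## 2. Prior Work

Couvreur and Bresler [4] proved that BR solves (1.1) whenever the optimal residual is sufficiently small. Ament and Gomes gave an explicit threshold, which is the result we improve.

**Theorem 2.1** (Ament and Gomes [3]). *If $\Phi$ has full column rank and $\|\boldsymbol\epsilon\|<\frac12\sigma_{\min}(\Phi)\,x_{\min}$, then BR and LACE return $\mathcal S$.*

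The strongest published refinement that we know of is the following.

**Theorem 2.2** (Ament and Gomes [5]). *If $\Phi$ has full column rank, unit-norm columns and smallest singular value $\sigma$, and $\|\boldsymbol\epsilon\|<\sigma x_{\min}/\sqrt{2(2-\sigma^2)}$, then BR returns $\mathcal S$.*

Both theorems apply to (1.1) on taking $\mathbf x$ to be an optimal solution and $\boldsymbol\epsilon$ its residual. Neither threshold exceeds $\sigma_{\min}x_{\min}/\sqrt2$.

Spectra with a few small outliers have been exploited in other settings. Gao and Li [6] solve cardinality-constrained quadratic programs in polynomial time when all eigenvalues except a fixed number of small ones are *equal*. Kelner, Koehler, Meka and Rohatgi [7] bound the prediction error for Gaussian designs with few outlying eigenvalues, at a cost exponential in the sparsity. Our results allow any sparsity and place no condition on the upper part of the spectrum. Lists of sparse approximations were studied combinatorially by Abo Khamis, Gilbert, Ngo and Rudra [8].

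We borrow several ideas. Klein [9] showed for lattices that a closest vector at $C$ times the shortest Gram–Schmidt length can be found in time $m^{C^2+O(1)}$. That trade-off is the model for ours, and Section 4 adapts his sampler and its analysis. Allowing a few departures from a greedy rule is the idea of limited discrepancy search [10]. Our potential function is the one used for relaxation methods and the perceptron [11]. Gupte and Vaikuntanathan [12] reduced weighted clique to unrestricted sparse regression. We need a different reduction, whose instances satisfy our residual bound.

## 3. Main Results

We describe the algorithm, state its guarantee and the matching lower bounds, and then prove both. Running times of our algorithms count arithmetic operations after one singular value decomposition.

### 3.1 A Backward Algorithm with Backtracking

Let $\sigma_1\ge\dots\ge\sigma_m\ge0$ be the singular values of $\Phi$, padded with zeros if $n<m$. Let $\mathbf v_1,\dots,\mathbf v_m$ be the right singular vectors. Fix $0\le d<m$ with $\sigma_{m-d}>0$, and let $B$ be the pseudoinverse of the rank-$(m-d)$ truncation of $\Phi$. Then $P=\Phi B$ is an orthogonal projector, $BP=B$, and

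$$B\Phi=I-\sum_{l>m-d}\mathbf v_l\mathbf v_l^*. \tag{3.1}$$

Put $\Gamma=BB^*$ and $\gamma_j=\Gamma_{jj}$. If $\Gamma_{jj}=0$, put $\gamma_j=\sigma_{m-d}^{-2}$ instead. In both cases $0<\gamma_j\le\sigma_{m-d}^{-2}$.

**Definition 3.1** (Margins). Let $s_j=x_j/\sqrt{\gamma_j}$. The *margins* $\Delta_1\le\dots\le\Delta_k$ of $\mathbf x$ are the numbers $|s_i|$, $i\in\mathcal S$. For $0\le h<k$, let

$$R_h(\mathbf x)=\big(\Delta_1^2+\dots+\Delta_{h+1}^2\big)^{1/2}.$$

For $d=0$, the squared margins are the noiseless deletion costs (1.2) in the full model. In general, if $x_{(1)}\le\dots\le x_{(k)}$ are the moduli of the nonzero coefficients, then

$$R_h(\mathbf x)\ \ge\ \sigma_{m-d}\big(x_{(1)}^2+\dots+x_{(h+1)}^2\big)^{1/2}\ \ge\ \sqrt{h+1}\,\sigma_{m-d}\,x_{\min}. \tag{3.2}$$

The algorithm takes a noise level $\delta>0$ and a slack $0<\eta\le1$. Set

$$\zeta=\frac{\eta\delta}{5\sqrt{h+1}},\qquad \rho=\frac{\zeta}{d+1},\qquad N=\Big\lceil\frac{11(h+1)}{\eta^2}\Big\rceil .$$

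Let $G$ consist of the points of $\rho\mathbb Z$, or of $\rho(\mathbb Z+\mathrm i\mathbb Z)$ for complex data, with modulus at most $2\delta+\rho$. If $|g|\le2\delta$, the nearest $c\in G$ satisfies $|g-c|\le\min(\rho,|g|)$.

The state consists of scores $\mathbf t$, a set $\mathcal U$ of undecided atoms and a set $\mathcal K$ of kept atoms. Every **choose** is explored by backtracking, and ties go to the smallest index.

> **Algorithm 1: Backward Regression with Backtracking**
>
> *Initialize* $\mathcal U=\{1,\dots,m\}$, $\mathcal K=\emptyset$, $t_j=(B\mathbf y)_j/\sqrt{\gamma_j}$, and $\mathbf w_l(j)=\mathbf v_{m-d+l}(j)/\sqrt{\gamma_j}$ for $l=1,\dots,d$.
>
> *Phase 1.* In stages $l=1,\dots,d$, repeat while $\mathbf w_l$ does not vanish on $\mathcal U$:
>
> 1. Remove $j=\arg\max_{i\in\mathcal U}|\mathbf w_l(i)|$ from $\mathcal U$. **Choose** to keep it (allowed if $|\mathcal K|<k$) or to delete it.
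> 2. If $j$ is kept, add it to $\mathcal K$.
> 3. If $j$ is deleted, set $\mathbf w_l\leftarrow\mathbf w_l/\mathbf w_l(j)$ and then $\mathbf w_{l'}\leftarrow\mathbf w_{l'}-\mathbf w_{l'}(j)\mathbf w_l$ for $l'>l$. **Choose** $c\in G$, set $\mathbf t\leftarrow\mathbf t-(t_j-c)\mathbf w_l$, and end the stage.
>
> *Phase 2.* Repeat:
>
> 4. Let $\mathcal T=\{i\in\mathcal U:|t_i|>3\zeta\}$. Add $\mathcal K\cup\mathcal T$ to the output list if it has $k$ elements. End the branch if it has made $N$ moves or no move is available.
> 5. **Choose** a *greedy move*, $j=\arg\min_{i\in\mathcal T}|t_i|$, or a *free move*, any $j\in\mathcal U$. A branch may make at most $h$ free moves.
> 6. Remove $j$ from $\mathcal U$, and **choose** whether to add it to $\mathcal K$.
> 7. **Choose** $c\in G$, and set $t_i\leftarrow t_i-c\,\Gamma_{ij}/\sqrt{\gamma_i\gamma_j}$ for all $i$.

Phase 1 eliminates the $d$ poorly determined directions. In Phase 2, greedy moves follow the ranking of BR, with $\Gamma$ held fixed. For $d=0$ and $c=t_j$, line 7 is the refit that BR performs after its first deletion. Other values of $c$ let the algorithm correct a score that the noise has distorted. One such correction also repairs all scores correlated with it, which matters because a single noise direction can distort many scores at once.

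### 3.2 Theoretical Guarantees

Our main theorem makes no assumption of full column rank.

**Theorem 3.2.** *Algorithm 1 outputs at most*

$$L=F\binom{k+d}{d}\,m^h$$

*sets, where $F$ depends only on $d$, $h$ and $\eta$. Computing these sets and their residual norms takes $O(nm^2+m^3L)$ operations. The list contains the support of every $\mathbf x$ with $k$ nonzero entries for which $\boldsymbol\epsilon=\mathbf y-\Phi\mathbf x$ satisfies*

$$\|P\boldsymbol\epsilon\|\ \le\ \delta\ <\ \frac{R_h(\mathbf x)}{1+\eta}. \tag{3.3}$$

If no noise level is known, we *sweep* over $\delta_r=\|\mathbf y\|(1+\eta)^{-r}$ for $r=0,1,\dots$ and retain the set with the smallest residual. The first $\delta_r$ below $R_h/(1+\eta)$ either equals $\|\mathbf y\|$ or is at least $R_h/(1+\eta)^2$. It therefore satisfies (3.3) whenever $\|P\boldsymbol\epsilon\|\le\min\{\|\mathbf y\|,R_h/(1+\eta)^2\}$. Its index is at most $2+\max\{0,\log_{1+\eta}(\|\mathbf y\|/R_h)\}$.

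**Corollary 3.3** (Subset selection). *Let $\mathbf x_k$ be an optimal solution of (1.1) with nonzero coefficients on $k$ linearly independent atoms, and let $\mathbf r_k$ be its residual. The sweep solves (1.1) provided*

$$\|P\mathbf r_k\|\le R_h(\mathbf x_k)/(1+\eta)^2. \tag{3.4}$$

*In particular, for every fixed $d$ and every constant $C>0$, rational instances with*

$$\|\mathbf r_k\|\le C\,\sigma_{m-d}(\Phi)\,x_{\min} \tag{3.5}$$

*are solved in polynomially many rounds of $O(nm^2+m^{d+\lfloor C^2\rfloor+3})$ operations each.*

*Proof.* The first claim follows from Theorem 3.2 and $\|\mathbf r_k\|\le\|\mathbf y\|$. For the second, let $h=\lfloor C^2\rfloor$. If $k\le h$, try all subsets. Otherwise choose $\eta$ with $(1+\eta)^2C\le\sqrt{h+1}$, so that (3.2) and (3.5) give (3.4). For rational data, nonzero singular values and nonzero entries of $\mathbf x_k$ are at least $2^{-\mathrm{poly}}$ in the input length. By (3.2), this bounds the number of rounds. ∎

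In sparse recovery, a list is unavoidable at these noise levels, since several supports can satisfy (3.3). The following condition singles out the right one.

**Corollary 3.4** (Sparse recovery). *Let $\lambda$ be the minimum of $\|\Phi\mathbf z\|$ over unit vectors with at most $2k$ nonzero entries. If (3.3) holds and $\|\boldsymbol\epsilon\|<\lambda x_{\min}/2$, then $\mathcal S$ is the unique set of smallest residual in the list.*

*Proof.* Any other set of size $k$ misses an atom of $\mathcal S$. Its residual norm is thus at least $\lambda x_{\min}-\|\boldsymbol\epsilon\|>\|\boldsymbol\epsilon\|\ge\|\mathbf r_{\mathcal S}\|$. ∎

**Comparison with Section 2.** The case $d=h=0$, $\eta=1/6$ already covers both earlier theorems, since their hypotheses give $\|\boldsymbol\epsilon\|<R_0/\sqrt2$. Under either hypothesis, $\mathcal S$ is also the unique best subset. For Theorem 2.1 this follows from $\lambda\ge\sigma_{\min}$. For Theorem 2.2, a set missing two atoms of $\mathcal S$ has residual norm at least $\sqrt2\sigma x_{\min}-\|\boldsymbol\epsilon\|>\|\boldsymbol\epsilon\|$. A set $\mathcal A$ missing exactly one is excluded by that theorem applied to $\Phi_{\mathcal S\cup\mathcal A}$.

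No analysis of unmodified BR or LACE can go beyond $R_0$, on any instance. Indeed, let $d=0$ and $|s_i|=\Delta_1$. The perturbation $-x_iB^*\mathbf e_i/\gamma_i$ has norm $\Delta_1=R_0$ and makes $\hat x_i=0$. After an arbitrarily small change that makes all other coefficients nonzero, both methods delete $i$ first. By contrast, $R_h\ge\sqrt{h+1}\,R_0$.

The gain can be unbounded even for unique recovery. Take the atoms $(1,0,0)$, $(0,1,0)$, $(1,1,a)$ with $a>0$, and $\mathbf x=(0,0,1)$. The perturbation $(0,0,-a)$ defeats BR and LACE. Since $\sigma_2\ge1$ and $\lambda>0.61$, Corollary 3.4 with $d=1$, $h=0$ and $\delta=0.3$ recovers $\mathcal S$ for all $\|\boldsymbol\epsilon\|\le0.3$, however small $a$ is.

**Optimality.** The *Min-Weight $p$-Clique hypothesis* [13] states that for $p\ge3$ and $\kappa>0$, no algorithm finds a lightest $p$-clique in time $O(q^{p-\kappa})$ in $q$-vertex graphs with polynomially bounded integer edge weights.

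**Theorem 3.5.** *Fix $d,h\ge0$ and let $\eta=1/(10(h+1))$.*

*(a) There are inputs on which $\Omega(m^{d+h})$ different supports satisfy (3.3). If $R_h/(1+\eta)$ is replaced by $cR_h$ with any $c>1$, there are inputs with $\Omega(m^{d+h+1})$ such supports.*

*(b) Let $d+h\ge3$ and $\kappa>0$. Under the Min-Weight $(d+h)$-Clique hypothesis, no algorithm solves all square instances satisfying (3.4) in time $O(m^{d+h-\kappa})$, even if the entries have $O(\log m)$ bits.*

*(c) Let $C(m)$ be computable, nondecreasing and unbounded. Unless $\mathrm{FPT}=\mathrm W[1]$, no polynomial-time algorithm solves all instances with $\|\mathbf r_k\|\le C(m)\,\sigma_{\min}x_{\min}$, even if $\Phi$ has condition number at most $1.01$.*

### 3.3 Proof of Theorem 3.2

**Counting.** A branch of Phase 1 is determined by the number of atoms kept in each stage and by at most $d$ grid points. These numbers sum to at most $k$, so there are at most $\binom{k+d}{d}|G|^d$ branches.

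A sequence of $\ell$ moves in Phase 2 is determined by the type, the decision and the grid point of each move, together with the atoms of at most $h$ free moves. There are at most $(4|G|)^\ell m^h$ such sequences. Summing over $\ell\le N$ gives the bound $L$ with

$$F=2(4|G|)^{N+d},\qquad |G|\le(4\delta/\rho+3)^2\le 529(d+1)^2(h+1)/\eta^2 .$$

Forming $B$, $\Gamma$, $\Phi^*\Phi$ and $\Phi^*\mathbf y$ takes $O(nm^2+m^3)$ operations. After that, each branch of Phase 1, each move and each residual norm takes $O(m^3)$.

Now fix $\mathbf x$ satisfying (3.3). We exhibit a branch that outputs $\mathcal S$. It keeps an examined atom exactly when that atom lies in $\mathcal S$, so $\mathcal K=\mathcal S\setminus\mathcal U$ after every decision. Let $\mathbf b_j^*$ be row $j$ of $B$ divided by $\sqrt{\gamma_j}$. Then $\|\mathbf b_j\|\le1$ and $\mathbf b_i^*\mathbf b_j=\Gamma_{ij}/\sqrt{\gamma_i\gamma_j}$. Put $\mathbf u=P\boldsymbol\epsilon$.

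**Phase 1.** We claim that at the start of stage $l$ there are scalars $a_{l'}$ and $\xi_i$ with

$$t_i=s_i+\mathbf b_i^*\mathbf u+\xi_i+\sum_{l'\ge l}a_{l'}\mathbf w_{l'}(i),\qquad|\xi_i|\le(l-1)\rho\qquad(i\in\mathcal U).$$

For $l=1$ this follows from (3.1). Keeping an atom only shrinks $\mathcal U$. If the stage ends because $\mathbf w_l$ vanishes on $\mathcal U$, its term drops out.

Otherwise the stage ends by deleting some $j\notin\mathcal S$. The operations in line 3 preserve the span of $\mathbf w_l,\dots,\mathbf w_d$, so the identity persists with new $a_{l'}$. Afterwards $\mathbf w_l(j)=1$ and $\mathbf w_{l'}(j)=0$ for $l'>l$. By the choice of $j$, also $|\mathbf w_l(i)|\le1$ on $\mathcal U$.

The identity at $j$ now reads $t_j=g+a_l$, where $g=\mathbf b_j^*\mathbf u+\xi_j$ has modulus at most $2\delta$. Choose $c\in G$ nearest to $g$. The update of $\mathbf t$ replaces $a_l\mathbf w_l(i)$ by $(c-g)\mathbf w_l(i)$. This has modulus at most $\rho$ on $\mathcal U$, and we absorb it into $\xi_i$. The claim follows, and Phase 1 ends with

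$$t_i=s_i+\mathbf b_i^*\mathbf u+\xi_i,\qquad|\xi_i|\le\zeta\quad(i\in\mathcal U),\qquad\|\mathbf u\|\le\delta. \tag{3.6}$$

**The effect of a move.** In a move at atom $j$, let $g=\mathbf b_j^*\mathbf u$ and choose $c\in G$ nearest to $g$. Line 7 replaces $\mathbf u$ in (3.6) by $\mathbf u'=\mathbf u-c\,\mathbf b_j$, and

$$\|\mathbf u\|^2-\|\mathbf u'\|^2\ \ge\ |g|^2-|g-c|^2\ \ge\ \max\{0,\ |g|^2-\zeta^2\}. \tag{3.7}$$

Thus (3.6) continues to hold, and the decreases (3.7) sum to at most $\delta^2$ along the branch. Just before the move, (3.6) also gives

$$|g|\ge|t_j-s_j|-\zeta. \tag{3.8}$$

**The choice of moves.** Let $\theta=\Delta_{h+1}$. Call $i\in\mathcal S$ *weak* if $|s_i|<\theta$. There are at most $h$ weak atoms. Define $\pi_j=\min(|s_j|,\theta)$ for $j\in\mathcal S$ and $\pi_j=\theta$ otherwise. The $h+1$ smallest of these numbers are $\Delta_1,\dots,\Delta_{h+1}$, so any $h+1$ of them have Euclidean norm at least $R_h$.

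Ignore the limits on the numbers of moves for the moment. As long as $\mathcal K\cup\mathcal T\ne\mathcal S$, proceed as follows.

*Case A: some $i\in\mathcal T$ has $|t_i|<\theta-3\zeta$.* Make the greedy move. Its atom satisfies $3\zeta<|t_j|<\theta-3\zeta$. Unless $j$ is weak, either $s_j=0$ or $|s_j|\ge\theta$, and in both cases $|t_j-s_j|>3\zeta$. Then $|g|>2\zeta$ by (3.8), and $\|\mathbf u\|^2$ decreases by at least $3\zeta^2$. Hence Case A occurs at most $h+\delta^2/(3\zeta^2)$ times.

*Case B: every $i\in\mathcal T$ has $|t_i|\ge\theta-3\zeta$.* Since $\mathcal T\ne\mathcal S\cap\mathcal U$, we can make a free move at an atom $j$ in their symmetric difference. If $j\in\mathcal S\setminus\mathcal T$, then $|t_j|\le3\zeta$. If $j\in\mathcal T\setminus\mathcal S$, then $s_j=0$ and $|t_j|\ge\theta-3\zeta$. Either way $|t_j-s_j|\ge\pi_j-3\zeta$, so $\pi_j\le|g|+4\zeta$.

Suppose Case B occurred $h+1$ times, with inner products $g_0,\dots,g_h$. The atoms involved are distinct, and (3.7) gives $\sum_i|g_i|^2\le\delta^2+(h+1)\zeta^2$. By the triangle inequality,

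$$R_h\le\Big(\sum_i|g_i|^2\Big)^{1/2}+4\zeta\sqrt{h+1}\le\delta+5\zeta\sqrt{h+1}=(1+\eta)\delta,$$

which contradicts (3.3).

The process therefore reaches $\mathcal K\cup\mathcal T=\mathcal S$ with at most $h$ free moves and at most $2h+25(h+1)/(3\eta^2)\le N$ moves in total. Algorithm 1 explores this branch. ∎

### 3.4 Proof of Theorem 3.5

**Construction.** Let $p=d+h$, let $q\ge2p+2$, and fix a rational $0<\mu\le1/(4d+4)$. Group $0$ contains atoms $(0,v)$ for $v=1,\dots,q$. Each group $\ell=1,\dots,d$ contains atoms $(\ell,v,+)$ and $(\ell,v,-)$ for the same $v$. Thus $m=(2d+1)q$, and we set $k=m-2d-h$. Define $\mathbf z\in\mathbb R^m$ and mutually orthogonal vectors $\mathbf f_{\ell,v}$ by

$$z_{(0,v)}=1,\qquad z_{(\ell,v,\pm)}=3v\pm\mu,\qquad \mathbf f_{0,v}=\mathbf e_{(0,v)},\qquad \mathbf f_{\ell,v}=\mu\big(\mathbf e_{(\ell,v,+)}-\mathbf e_{(\ell,v,-)}\big).$$

Let $\Pi$ be the orthogonal projector that subtracts the mean within each of the groups $1,\dots,d$. It has rank $m-d$ and fixes every $\mathbf f_{\ell,v}$. Given symmetric integer weights $\omega_{vv'}$, put

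$$W=\sum_{(\ell,v)\ne(\ell',v')}\omega_{vv'}\frac{\mathbf f_{\ell,v}\mathbf f_{\ell',v'}^{\top}}{\|\mathbf f_{\ell,v}\|^2\|\mathbf f_{\ell',v'}\|^2},\qquad \nu=\frac1{1000(h+1)^2\Lambda^2},$$

where $\Lambda=1+\lceil m\max_{ij}|W_{ij}|\rceil\ge\|W\|$. Let $H=\nu W$ and $\beta=\nu\Lambda$, so that $\|H\|\le\beta\le10^{-3}(h+1)^{-2}$. The instance is

$$\Phi=(I+H)\Pi=\Pi+H,\qquad \mathbf y=\Phi\mathbf z .$$

Write a coefficient vector as $\mathbf z-\mathbf w$. Deleting a set $\mathcal D$ of $2d+h$ atoms leaves the squared residual

$$E(\mathcal D)=\min\{\|(I+H)\Pi\mathbf w\|^2:\ \mathbf w_{\mathcal D}=\mathbf z_{\mathcal D}\}.$$

Let $E_0$ be the same quantity for $H=0$. Then $(1-\beta)^2E_0\le E\le(1+\beta)^2E_0$.

**Optimal deletions are regular.** Call $\mathcal D$ *regular* if it meets each group $\ell\ge1$ in exactly one pair $\{(\ell,v_\ell,+),(\ell,v_\ell,-)\}$. It then has $h$ atoms in group $0$. For any $\mathcal D$, let $\mathcal D_\ell$ be its part in group $\ell$, let $n_\ell=|\mathcal D_\ell|$, and let $c_\ell=\min_a\sum_{j\in\mathcal D_\ell}(z_j-a)^2$. Then

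$$E_0(\mathcal D)=n_0+\sum_{\ell\ge1}c_\ell=h+\sum_{\ell\ge1}(c_\ell-n_\ell+2).$$

A pair as above contributes $2\mu^2$ to the last sum. Every other $\mathcal D_\ell$ contributes at least $1/2$:

- If $n_\ell\le1$, this is immediate.
- Entries of $\mathbf z$ in group $\ell$ with different $v$ are at least $5/2$ apart, so two such atoms give $c_\ell\ge25/8$.
- If $n_\ell\ge3$, all but at most two of the entries are at distance at least $5/4$ from any $a$. Hence $c_\ell\ge\frac{25}{16}(n_\ell-2)$.

So $E_0=h+2d\mu^2\le h+1/32$ for regular sets, and $E_0\ge h+1/2$ for all others. It follows that $E\le h+0.04$ for regular sets and $E\ge h+0.49$ for the others.

**The residual encodes a weight.** A regular $\mathcal D$ corresponds to a set $Q$ of $p$ labels $(\ell,v)$. Let $\omega(Q)$ be the sum of $\omega_{vv'}$ over unordered pairs of labels in $Q$. Let $\mathbf f$ be the sum of the $\mathbf f_{\ell,v}$ over $Q$, so that $\|\mathbf f\|^2=h+2d\mu^2$ and $\mathbf f^\top H\mathbf f=2\nu\,\omega(Q)$.

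With $\mathbf 1_\ell$ the indicator of group $\ell$, the vector $\mathbf w^0=\mathbf f+\sum_{\ell\ge1}3v_\ell\mathbf 1_\ell$ is feasible. Every feasible vector is $\mathbf w^0+\mathbf w'$ with $\mathbf w'_{\mathcal D}=0$. The vector $\mathbf u=\Pi\mathbf w'$ is orthogonal to $\mathbf f$, because $\Pi\mathbf f=\mathbf f$ is supported on $\mathcal D$. Therefore

$$\|(I+H)(\mathbf f+\mathbf u)\|^2\ \ge\ \|(I+H)\mathbf f\|^2-6\beta\|\mathbf f\|\|\mathbf u\|+\tfrac34\|\mathbf u\|^2. \tag{3.9}$$

Minimizing the right side over $\|\mathbf u\|$ gives a lower bound on $E(\mathcal D)$, and $\mathbf u=0$ gives an upper bound. Together they yield

$$\big|E(\mathcal D)-(h+2d\mu^2)-4\nu\,\omega(Q)\big|\le12\beta^2\|\mathbf f\|^2<\nu .$$

The weights are integers, so every optimal $\mathcal D$ minimizes $\omega(Q)$.

**The instance satisfies (3.4).** By (3.9), the minimizer has $\|\mathbf u\|\le8\beta\|\mathbf f\|$. On group $0$ we have $\mathbf w'=\mathbf u$. On every other group, $\mathbf w'-\mathbf u$ is constant and $\mathbf w'$ has a zero entry. Hence $\|\mathbf w'\|_\infty\le2\|\mathbf u\|\le0.016/(h+1)$.

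Outside $\mathcal D$, all entries of $\mathbf z-\mathbf w^0$ have modulus at least $1$, so $x_{\min}\ge1-0.016/(h+1)$. The retained atoms are independent, since $\ker\Phi$ is spanned by the $\mathbf 1_\ell$ with $\ell\ge1$ and $\mathcal D$ meets each of these groups. Finally, $\sigma_{m-d}(\Phi)\ge1-\beta$. With (3.2) we obtain

$$R_h^2\ge h+0.96,\qquad (1+\eta)^4\|\mathbf r_k\|^2\le(1+\eta)^4(h+0.04)<h+0.6 .$$

**Part (a).** Take all weights zero, so that $\Phi=\Pi$, and let $\delta^2=h+1/32$. There are $q^d\binom qh$ regular sets. Each gives a vector $\mathbf z-\mathbf w^0$ with its own support, residual norm at most $\delta$, and $R_h\ge\sqrt{h+1}$. All of them satisfy (3.3). For the second claim, run the construction with $h+1$ in place of $h$. Take $\mu$ so small that $\delta^2=h+1+2d\mu^2<c^2(h+1)$.

**Part (b).** Given a graph on $q$ vertices with weights of modulus at most $M\ge1$, let $\omega_{vv'}$ be the edge weight. Use $p^2M$ for non-edges and for $v=v'$. If a $p$-clique exists, the minimizers of $\omega(Q)$ are then lightest $p$-cliques. The instance has $O(q^2)$ entries of $O(\log q)$ bits, can be built in time $q^{2+o(1)}$, and has $m=O(q)$. An $O(m^{p-\kappa})$ algorithm would thus contradict the hypothesis.

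**Part (c).** Deciding whether a graph has a $p$-clique is W[1]-hard in the parameter $p$ [14]. Take $d=0$ and $h=p\ge2$, with weight $0$ on edges and $1$ on non-edges. First add isolated vertices until $q\ge2p+2$ and $C(q)\ge2\sqrt{p+1}$. Their number is bounded by a computable function of $p$. The instance has $m=q$ and condition number at most $(1+\beta)/(1-\beta)\le1.01$. It also has $\|\mathbf r_k\|\le\sqrt{p+1}$ and $\sigma_{\min}x_{\min}\ge0.98$, so it meets the stated bound. A polynomial-time algorithm would make Clique fixed-parameter tractable. ∎

## 4. Randomized Backward Regression

### 4.1 Motivation and Algorithm Design

The factor $F$ in Theorem 3.2 is very large. For real matrices of full column rank, randomization gives small constants and needs no grid. We follow Klein [9], with his parallel lattice planes replaced by one hyperplane (delete the atom) and two half-spaces (keep it with a given sign).

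Let $d=0$. For $j\in\mathcal A$, let $\mathbf b_j^{\mathcal A}$ be row $j$ of $\Phi_{\mathcal A}^+$, transposed and normalized. This unit vector lies in the span of the active atoms and is orthogonal to all of them except atom $j$.

> **Algorithm 2: Randomized Backward Regression**, with parameters $\theta,\alpha>0$
>
> Set $\mathcal A=\mathcal U=\{1,\dots,m\}$. While $\mathcal U\neq\emptyset$:
>
> 1. Compute $\hat{\mathbf x}=\Phi_{\mathcal A}^+\mathbf y$ and $t_i=\hat x_i/\sqrt{\gamma_i^{\mathcal A}}$. Remove $j=\arg\min_{i\in\mathcal U}|t_i|$ from $\mathcal U$.
> 2. Let $c_0=t_j$, $c_+=\min(t_j-\theta,0)$ and $c_-=\max(t_j+\theta,0)$.
> 3. Draw $o\in\{0,+,-\}$ with probability proportional to $\exp(-\alpha c_o^2/\theta^2)$.
> 4. If $o=0$, delete $j$ from $\mathcal A$. Otherwise set $\mathbf y\leftarrow\mathbf y-c_o\mathbf b_j^{\mathcal A}$.
>
> Return $\mathcal A$.

A run has $m$ steps, each about as costly as a step of BR.

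### 4.2 Theoretical Guarantee

**Theorem 4.1.** *Let the data be real and let $\Phi$ have full column rank. Suppose $0<\theta\le\Delta_1$, as holds for $\theta=\sigma_{\min}x_{\min}$, and $\|P\boldsymbol\epsilon\|\le C\theta$ with $0<C\le\sqrt m$. With $\alpha=\ln(3m/C^2)$, Algorithm 2 returns $\mathcal S$ with probability at least*

$$\Big(\frac{C^2}{3em}\Big)^{C^2}.$$

*Proof.* Consider the run that always draws $o=\operatorname{sign}x_j$. It maintains $\mathcal S\subseteq\mathcal A$ and returns $\mathcal S$. Let $\mathbf u$ be the projection of the current $\mathbf y-\Phi\mathbf x$ onto the span of the active atoms. Initially $\|\mathbf u\|\le C\theta$.

In a given step, write $\mathbf b=\mathbf b_j^{\mathcal A}$, $c=c_o$, and

$$g=\mathbf b^\top\mathbf u=t_j-x_j/\sqrt{\gamma_j^{\mathcal A}}.$$

If $x_j=0$, then $c=g$, and the deletion replaces $\mathbf u$ by $\mathbf u-c\mathbf b$. If $x_j\ne0$, the shift of $\mathbf y$ does the same.

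The number $1/\sqrt{\gamma_j^{\mathcal A}}$ is the distance from atom $j$ to the span of the other active atoms, so it never decreases. Thus $|x_j|/\sqrt{\gamma_j^{\mathcal A}}\ge\theta$ for $j\in\mathcal S$. If $x_j>0$ and $c\ne0$, this gives $g\le t_j-\theta=c<0$. The case $x_j<0$ is symmetric. In every case $cg\ge c^2$, and so $\|\mathbf u-c\mathbf b\|^2\le\|\mathbf u\|^2-c^2$. Over the whole run, $\sum c^2\le C^2\theta^2$.

It remains to bound the normalizing sum $Z$ in step 3. Let $\tau=|t_j|/\theta$. If $\tau\ge1$, then $Z\le1+2e^{-\alpha}$. If $\tau<1$, then

$$Z\le\sum_{v\in\mathbb Z}e^{-\alpha(\tau-v)^2}\le\sum_{v\in\mathbb Z}e^{-\alpha v^2}\le1+\frac{2e^{-\alpha}}{1-e^{-\alpha}}\le1+3e^{-\alpha}.$$

The second inequality holds because the periodized Gaussian has positive Fourier coefficients. The last uses $e^{-\alpha}\le1/3$. The run therefore has probability at least

$$e^{-\alpha C^2}(1+3e^{-\alpha})^{-m}\ \ge\ \Big(\frac{C^2}{3m}\Big)^{C^2}e^{-C^2}.\qquad∎$$

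For example, at twice the noise level of Theorem 2.1, the support appears within $9m$ runs on average. For $C=o(\sqrt m)$, the expected number of runs is $2^{o(m)}$.

For integer $C^2$, the bound is optimal up to the factor $(3e)^{C^2}$. To see this, take $\Phi=I$, $\mathbf y=0$, $\theta=1$ and $k=C^2$. All $\binom mk\ge(m/C^2)^{C^2}$ supports satisfy the hypothesis, and their output probabilities sum to at most one.

## 5. Conclusion

With bounded backtracking, the backward algorithm solves subset selection under a much weaker hypothesis than that of Theorem 2.1. Any fixed number of small or zero singular values may be ignored, and the smallest coefficient gives way to the joint norm of any fixed number of small coefficients. Each such singular value or coefficient multiplies the number of candidates by $O(m)$, and Theorem 3.5 shows that this cost is necessary in the worst case.

These results are theoretical, and we report no experiments. It remains open whether the small constants of Algorithm 2 can be attained in the generality of Theorem 3.2.
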